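\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\nrm}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Reversing User-Creator Polarization\\ without Changing Recommendation Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the user-creator feature dynamics of Lin et al., a recommender system moves both the preferences of its users and the content of its creators. Lin et al.\ proved that such a system polarizes if every creator has a chance of reaching every user, and they found a conflict between diverse recommendations and diverse content. Their proof draws the users' recommendations independently. We show that the conflict disappears when the draws may be correlated. Consider a large platform and any recommendation rule that explores and is not concentrated on a few creators. We construct a sampler that gives every user exactly the prescribed probabilities in every round, brings the creators close to arbitrary targets on average, and keeps them there forever with probability one. The initial creators need only satisfy a structural imbalance condition, so an almost completely polarized system can be restored. When users and creators are sampled from a common density, this condition is also necessary. For softmax recommendation from a uniformly random start, populations of polynomial size suffice to preserve relevance and diversity for all time.
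\end{abstract}

\section{Introduction}

A recommendation changes both of the people it connects. The viewer's taste adjusts to what she sees, and the creator adjusts to the audience he receives. A platform that wants a varied catalog next year must therefore consider what today's recommendations will do to it.

Lin, Jin, Estornell, Zhang, Chen and Liu \cite{lin} modeled this \emph{dual influence} and reached a discouraging conclusion. Under conditions on the update rules, if all recommendation probabilities are bounded away from zero, then users and creators collapse into at most two opposite clusters. This covers softmax recommendation, diversity bonuses and uniform exploration traffic. Their remedy is truncation, which has a high price: in their experiments, the truncations that preserve a diverse catalog drive the diversity of each user's recommendations to zero. They single out this tradeoff for further study.

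However, a platform chooses more than the probability with which each user sees each creator. It also chooses the \emph{joint} distribution of the recommendations made in one round. A user sees only her own draw, while a creator reacts to a whole audience. The polarization proof in \cite{lin} multiplies probabilities across users, so it concerns one joint distribution, the independent one. We ask what a platform can achieve with the others.

\paragraph{Our contributions}
We call a sampler \emph{faithful} if, conditionally on the entire past, it gives each user exactly the probabilities prescribed by the recommendation rule (Section~\ref{sec:model}). Our main result is that a faithful sampler can take nearly complete control of the creators (Theorem~\ref{thm:main} in Section~\ref{sec:main}). Given any target for each creator, it makes the average distance to the targets small within a bounded number of rounds, and keeps it small at all later times on every run. The rule may be adaptive or even adversarial, the initial users are arbitrary, and all update rates are allowed. Creators may react to their average feedback, as in \cite{lin}, or to their total feedback.

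Our second contribution locates the point of no return. Suppose that users and creators are sampled from a common density. If its support contains three vectors whose pairwise inner products have a negative product, then every target is attainable. Otherwise every faithful sampler polarizes (Corollary~\ref{cor:dichotomy}).

We then turn to real-world designs (Section~\ref{sec:designs}). For the model used in the synthetic experiments of \cite{lin}, populations of polynomial size suffice to keep all four of their measures of diversity, relevance and polarization near the initial values forever. Our results also show that constraints on recommendation probabilities need not limit a platform's power over content. What does limit it is a cap on bursts of exposure, which our sampler uses and which we prove to be necessary.

\subsection{Related Work}

\paragraph{Diversity in recommendations}
The closest work is \cite{lin}, whose user update generalizes that of Dean and Morgenstern \cite{dean}. Sch\"uepp et al.\ \cite{schuepp} study a two-sided model with a social network and reduce clustering at some cost in user satisfaction. De Pasquale, Dean and Frasca \cite{depasquale} survey such tradeoffs from the viewpoint of control. Eilat and Rosenfeld \cite{eilat} diversify the content of strategic creators by changing the learned scores, with users held fixed. These interventions change what a user is likely to be shown in a given state. Ours leaves that unchanged.

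\paragraph{Opinion dynamics}
Almost sure polarization on the sphere is known for common external influences \cite{hazla,gaitonde} and for random pairwise exchanges \cite{alidou1,alidou2}. Our trapped states are the two-sided version of the strictly convex configurations of \cite{alidou1}. Structural balance is due to Harary \cite{harary}. It governs linear dynamics on signed networks \cite{altafini}, and its description by a doubled graph appears in \cite{xia}. Kalise, Moschen and Pavliotis \cite{kalise} add a feedback drift to interacting diffusions and stabilize an unstable equilibrium locally, in expectation, for exponentially long times. In our different model the guarantee is nonlocal, holds on every run, and has no time limit.

\paragraph{Performative effects and randomized assignment}
Hardt, Jagadeesan and Mendler-D\"unner \cite{hardt} measure a platform's power by how far it can move its participants. Implementing given marginals by a lottery over assignments is a standard subject \cite{gandhi,budish}, and is used for fair exposure in \cite{singh}. Our sampler shares randomness among users, as correlated rounding does \cite{kleinberg}, and ends with the classical rounding of a vertex of a polytope \cite{beck,lenstra}. To our knowledge, the freedom left in such a lottery has not previously been used to control the long-run state of a recommender system.

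\section{Model: Feature Dynamics with Faithful Sampling}\label{sec:model}

There are $m$ users $u_1^t,\dots,u_m^t$ and $n$ creators $v_1^t,\dots,v_n^t$ on the unit sphere $\Sph$, where $d\ge2$. Their empirical distributions at time $t$ are $\mu^t$ and $\nu^t$. We write $\nrm(x)=x/\|x\|$, $\angle(x,y)\in[0,\pi]$ for the angle, $W_1$ for the Wasserstein distance with respect to the angle, and $\sigma$ for the uniform distribution. Fix update rates $\eta_u,\eta_c\in(0,1]$. Round $t$ has three parts.

\medskip\noindent\textbf{1) Recommendation:}
A \emph{rule} maps the history to probabilities $p_{ij}^t$ with $\sum_i p_{ij}^t=1$. A \emph{sampler} sees the history and $p^t$, and draws an assignment $(i_1^t,\dots,i_m^t)$ of one creator to each user. It is \emph{faithful} if
\[
\Pr[\,i_j^t=i\mid\text{history}\,]=p_{ij}^t\qquad\text{for all } i,j,t.
\]
The history includes the current state, all earlier states, and all earlier random choices.

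\medskip\noindent\textbf{2) User update:}
User $j$ moves to $u_j^{t+1}=\Psi(u_j^t,v^t_{i_j^t})$, where
\[
\Psi(u,v)=\nrm\big(u+\eta_u f(v,u)\,v\big).
\]

\noindent\textbf{3) Creator update:}
Let $J_i^t=\{j:i_j^t=i\}$ be the audience of creator $i$, and put $\tilde u_{ij}^t=\sign(\ip{u_j^t}{v_i^t})\,u_j^t$. As in \cite{lin}, a creator with no audience does not move. Otherwise
\[
v_i^{t+1}=\nrm\Big(v_i^t+\eta_c\,h\big(n|J_i^t|/m\big)\,\bar u_i^t\Big),
\qquad
\bar u_i^t=\frac1{|J_i^t|}\sum_{j\in J_i^t}\tilde u_{ij}^t .
\]
Note that $0\le\ip{\bar u_i^t}{v_i^t}\le1$.

\paragraph{The functions $f$ and $h$}
We assume that $f(v,u)$ has the sign of $\ip uv$ and that
\[
L_f|\ip uv|\le|f(v,u)|\le1
\]
for a constant $L_f>0$. This includes every $f$ in the theorem of \cite{lin}, as well as the inner product used in their experiments. The function $h:(0,\infty)\to(0,\infty)$ is nondecreasing with $h(1)=1$. The model analyzed in \cite{lin} has $h\equiv1$. The choice $h(x)=x$ describes creators who react to total feedback.

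\paragraph{Diffuse rules}
A rule is \emph{$(\kappa,N)$-diffuse} if it always satisfies
\begin{equation}\label{eq:diffuse}
\frac{\kappa}{n}\le p_{ij}^t\le\frac1{N\ln m}.
\end{equation}
The lower bound is the exploration hypothesis of \cite{lin}. The upper bound requires each user's probabilities to be spread over at least $N\ln m$ creators. In particular, it forces $n\ge N\ln m$. The softmax rule $p_{ij}^t\propto\exp(\beta\ip{u_j^t}{v_i^t})$, with $\beta\ge0$, is $(e^{-2\beta},N)$-diffuse when $n\ge e^{2\beta}N\ln m$.

\section{Avoidable Polarization}\label{sec:main}

Following \cite{lin}, we say that a run \emph{polarizes} if, for every $R>0$, all sufficiently late states have all their vectors within distance $R$ of some pair $\pm c$. From some states no sampler can prevent this.

\begin{definition}[trapped and frustrated]
A state is \emph{trapped} if its $m+n$ vectors can be multiplied by signs so that all their pairwise inner products are positive.

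A distribution $\nu$ on $\Sph$ is \emph{frustrated} if $X=\supp\nu\cup(-\supp\nu)$ spans $\R^d$ and the graph on $X$ that joins $x$ and $y$ when $\ip xy>0$ is connected.
\end{definition}

Frustration says that the support cannot be divided into two consistently opposed camps, or into mutually orthogonal parts. It depends only on the support. For example, $(1-a)\nu'+a\sigma$ is frustrated for every $\nu'$ and every $a\in(0,1]$, even if $\nu'$ is completely polarized.

\begin{proposition}\label{prop:trapped}
Suppose that $p_{ij}^t\ge p_0>0$ always. From a trapped state, every faithful sampler polarizes almost surely.
\end{proposition}

Our main theorem shows that frustrated creators are at the opposite extreme. Given $\kappa$ and $\nu$, and for $N\ge3$, call an instance (population sizes, an initial state and a rule) \emph{$N$-admissible} if
\[
m\ge Nn,\qquad W_1(\nu^0,\nu)\le 1/N,\qquad\text{and the rule is $(\kappa,N)$-diffuse.}
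\]
Nothing is required of the initial users. Increasing $N$ strengthens all three conditions.

\begin{theorem}\label{thm:main}
Fix $d,\eta_u,\eta_c,f,h$, a number $\kappa\in(0,1]$, a frustrated distribution $\nu$, and $\delta>0$. There exist $N$ and $T$ with the following property. For every $N$-admissible instance and all targets $v_1^*,\dots,v_n^*\in\Sph$, there is a faithful sampler under which, on every run,
\[
\frac1n\sum_{i=1}^n\angle(v_i^t,v_i^*)\le\delta\qquad\text{for all }t\ge T.
\]
\end{theorem}

With well-spread targets and small $\delta$, no run polarizes. Yet for parameters covered by \cite[Theorem~3.3]{lin}, the same probabilities sampled independently polarize from almost every initial state. Independence is therefore essential to that theorem. The two results above also give an exact criterion.

\begin{corollary}\label{cor:dichotomy}
Draw the initial users and creators independently from a distribution $\nu$ that has a density with respect to $\sigma$. Use softmax with a fixed $\beta$, and let $n\to\infty$ with $m/n\to\infty$ and $\ln m=o(n)$.
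\begin{itemize}
\item If $\ip xy\ip yz\ip zx<0$ for some $x,y,z\in\supp\nu$, then for every $\delta>0$ the conclusion of Theorem~\ref{thm:main} holds with probability tending to one over the initial state.
\item Otherwise, every faithful sampler polarizes almost surely.
\end{itemize}
\end{corollary}

Proposition~\ref{prop:trapped} and Corollary~\ref{cor:dichotomy} are proved in Appendix~\ref{app:trapped}. The proof of Theorem~\ref{thm:main} uses four lemmas. The first says that in one round the platform can choose the audiences of almost all creators, while the users in aggregate behave as the rule prescribes.

An \emph{order of spread $b$} for creator $i$ is a probability vector $(\omega_{ij})_{j\in[m]}$ with entries at most $1/(bm)$. In each round every creator is either given an order or told to \emph{rest}. For an accuracy $\eps$, a resting creator is \emph{obedient} if $J_i=\emptyset$. A creator with an order is \emph{obedient} if
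\[
\frac{\kappa b}4\le\frac{n|J_i|}m\le1
\qquad\text{and}\qquad
\Big\|\bar u_i-\sum_j\omega_{ij}\tilde u_{ij}\Big\|\le\eps .
\]
The effective rate $\eta_ch(n|J_i|/m)$ of such a creator lies in $[\eta_*,1]$, where $\eta_*=\eta_ch(\kappa b/4)$. A \emph{test} is an array $\phi\in[-1,1]^{n\times m}$.

\begin{lemma}[one round]\label{lem:round}
There is an absolute constant $C$ for which the following holds. Let $\kappa,b,\eps\in(0,1]$, $D\ge1$, $N\ge(2dD/(\kappa b\eps))^C$ and $m\ge Nn$, and let $p$ satisfy \eqref{eq:diffuse}. Take any state, any choice of rests and orders of spread $b$, and any $D$ tests. There is a random assignment with marginals $p$ such that, in every outcome,
\begin{enumerate}
\item[(a)] all but at most $\eps n$ creators are obedient;
\item[(b)] each of the tests satisfies $\big|\frac1m\sum_j\phi_{i_jj}-\frac1m\sum_{i,j}p_{ij}\phi_{ij}\big|\le\eps$.
\end{enumerate}
\end{lemma}

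The proof is in Appendix~\ref{app:round}. A small part of the exploration traffic fills the orders. All remaining traffic goes to a small random set of creators, the same set for all users. These creators may move badly, but they are few. We call a round drawn in this way an \emph{$\eps$-round}. Every round of our sampler is of this kind, so the sampler is faithful.

Orders are useful when there are users in every direction. Say that the users \emph{surround with margin $b$} if, for all orthonormal $v,e$, at least $bm$ users satisfy $\sign(\ip{u_j}v)\ip{u_j}e\ge b$. Given targets and a set $I$ of creators, put $\Theta_I^t=\frac1n\sum_{i\in I}\angle(v_i^t,v_i^*)$.

\begin{lemma}[contraction]\label{lem:contract}
Suppose that the users surround with margin $b$ at time $t$, and let $\lambda=\eta_*b/8$. For any targets there are orders of spread $b$ such that, after an $\eps$-round,
\[
\Theta_I^{t+1}\le(1-\lambda)\Theta_I^t+5\eps\qquad\text{for every }I\subseteq[n].
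\]
\end{lemma}

The proof is in Appendix~\ref{app:useful}. Conversely, exploration carries some users to wherever the creators are. Let $B(z,r)$ be the set of unit vectors within angle $r$ of $z$ or of $-z$. A finite set $Z\subset\Sph$ is \emph{linked} if it spans $\R^d$ and the graph joining its non-orthogonal pairs is connected. It is \emph{$(\rho,\alpha)$-stocked} at time $t$ if $\nu^t(B(z,\rho))\ge\alpha$ for all $z\in Z$.

\begin{lemma}[users follow creators]\label{lem:follow}
Let $Z$ be linked and $r>0$. There are $\rho\in(0,r]$, an integer $L\ge1$ and a finite family $\mathcal B$ of subsets of $\Sph$, depending only on $Z,r,\eta_u,L_f$, with the following property. Let $\alpha\in(0,1]$, $b=(\kappa\alpha)^L/(2|Z|)$ and $\eps\le b/L$. Suppose that $Z$ is $(\rho,\alpha)$-stocked at times $t-L,\dots,t-1$, and that these rounds are $\eps$-rounds with the tests
\begin{equation}\label{eq:tests}
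\phi_{ij}=\mathbf 1[\Psi(u_j,v_i)\in B],\qquad B\in\mathcal B .
\end{equation}
Then $\mu^t(B(z,r))\ge b$ for every $z\in Z$.
\end{lemma}

It remains to place some creators all over the sphere. This is where frustration enters. Call a finite set $Z$ \emph{attainable} if for every $\rho>0$ there are $\alpha>0$, $T_0$ and $N_0$ such that, in every $N_0$-admissible instance, some faithful sampler makes $Z$ $(\rho,\alpha)$-stocked at time $T_0$ on every run.

\begin{lemma}[spreading]\label{lem:spread}
If $\nu$ is frustrated, there is a linked attainable set $Z$ such that the sets $B(z,\pi/16)$, $z\in Z$, cover $\Sph$.
\end{lemma}

Lemmas~\ref{lem:follow} and~\ref{lem:spread} are proved in Appendix~\ref{app:spread}. The second is an induction. An audience drawn equally from two locations at an acute angle pulls a creator to their midpoint, and repeated midpoints of a frustrated support are dense in the sphere.

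\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Z$ from Lemma~\ref{lem:spread}, and take $\rho,L,\mathcal B$ from Lemma~\ref{lem:follow} with $r=\pi/16$. By attainability there are $\alpha,T_0,N_0$ for which we can make $Z$ $(\rho/2,2\alpha)$-stocked at time $T_0$. Decrease $\alpha$ so that $3\pi|Z|\alpha\le\delta/2$. Put
\[
b=\frac{(\kappa\alpha)^L}{2|Z|}\le\frac14,\qquad
\lambda=\frac{\eta_*b}8,\qquad
\eps=\min\Big\{\frac bL,\ \frac{\alpha\rho}{2\pi L},\ \frac{\lambda\alpha\rho}{10},\ \frac{\lambda\delta}{20}\Big\}.
\]
Choose $N\ge\max\{N_0,1/\alpha\}$ large enough for Lemma~\ref{lem:round} with $D=|\mathcal B|$.

At time $T_0$ select $\lceil2\alpha n\rceil\le3\alpha n$ creators in $B(z,\rho/2)$ for each $z\in Z$. Let $I$ be the set of all selected creators, and replace their targets by their positions at time $T_0$. From then on use $\eps$-rounds with the tests \eqref{eq:tests}. In the first $L$ of these rounds everyone rests. In all later rounds use the orders of Lemma~\ref{lem:contract}. We prove by induction that these orders exist and that
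\begin{equation}\label{eq:reserve}
\Theta_I^t\le\alpha\rho/2\qquad(t\ge T_0).
\end{equation}

For $t\le T_0+L$, at most $L\eps n$ creators have moved since $T_0$, so $\Theta_I^t\le\pi L\eps\le\alpha\rho/2$. Now let $t\ge T_0+L$, and suppose that \eqref{eq:reserve} holds up to time $t$. At each of these times at most $\alpha n$ creators of $I$ are farther than $\rho/2$ from their targets, so $Z$ is $(\rho,\alpha)$-stocked. Lemma~\ref{lem:follow} and the covering property give $\mu^t(B(y,\pi/8))\ge b$ for every $y\in\Sph$.

For orthonormal $v,e$ take $y=(v+e)/\sqrt2$. A unit vector within $\pi/8$ of $y$ has inner product at least $\cos(3\pi/8)>b$ with both $v$ and $e$. Hence the users surround with margin $b$. Lemma~\ref{lem:contract} applies and gives $\Theta_I^{t+1}\le(1-\lambda)\alpha\rho/2+5\eps\le\alpha\rho/2$. This completes the induction.

The same lemma, applied to the other creators, gives
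\[
\Theta^t_{[n]\setminus I}\le\pi(1-\lambda)^{t-T_0-L}+5\eps/\lambda\le\delta/2
\]
for all $t\ge T$, where $T$ does not depend on the instance. Measured against their original targets, the creators of $I$ contribute at most $\pi|I|/n\le\delta/2$.
\end{proof}

\section{Discussions on Real-World Designs}\label{sec:designs}

We now apply these results to softmax recommendation, to truncation and diversity boosting, and to constraints on platforms. The proofs are in Appendix~\ref{app:designs}.

\paragraph{(1) Softmax Recommendation}
Let $\bar v_j=\sum_ip_{ij}v_i$. The four measures of \cite{lin} are creator diversity, tendency to polarization, recommendation diversity and recommendation relevance:
\begin{align*}
\mathrm{CD}&=\frac1{n(n-1)}\sum_{i\ne k}\|v_i-v_k\|, &
\mathrm{TP}&=\frac1{n^2}\sum_{i,k}|\ip{v_i}{v_k}|,\\
\mathrm{RD}&=\frac1m\sum_j\big(1-\|\bar v_j\|^2\big), &
\mathrm{RR}&=\frac1m\sum_j\ip{u_j}{\bar v_j}.
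\end{align*}
If the creators are distributed as $\sigma$, symmetry gives $\bar v_j=\varrho u_j$ for a number $\varrho=\varrho(d,\beta)$. All four measures then have values that do not depend on the users. We call these the \emph{uniform values}. They can be restored together.

\begin{proposition}\label{prop:restore}
Fix $\beta$, a frustrated $\nu$ and $\delta>0$, and let $\kappa=e^{-2\beta}$. There are $N,T$ such that, in every $N$-admissible softmax instance, a faithful sampler keeps all four measures within $\delta$ of their uniform values at all times $t\ge T$, on every run.
\end{proposition}

The constants obtained from Theorem~\ref{thm:main} are large, since its proof covers the sphere by caps. A system that starts out diverse can be preserved with polynomial bounds.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ for which the following holds. Let $f(v,u)=\ip vu$ and $h\equiv1$, and use softmax with parameter $\beta$. Let $\delta\in(0,1)$ and suppose that
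\[
n\ge N\ln m,\qquad m\ge Nn,\qquad\text{where }N=\Big(\frac{2d\,e^{\beta}}{\eta_u\eta_c\delta}\Big)^{C}.
\]
Draw all initial vectors independently from $\sigma$. With probability at least $1-e^{-\sqrt n}$ over the initial state, there is a faithful sampler under which, on every run and for every $t\ge0$,
\[
\frac1n\sum_i\angle(v_i^t,v_i^0)\le\delta,\qquad
\Big\|\frac1m\sum_ju_j^t(u_j^t)^\top-\frac{\mathrm{Id}}d\Big\|_{\mathrm{op}}\le\delta,
\]
and each of $\mathrm{CD},\mathrm{TP},\mathrm{RD},\mathrm{RR}$ is within $\delta$ of its initial value.
\end{theorem}

\paragraph{(2) Truncation, Uniform Traffic and Diversity Boosting}
Suppose that a platform applies softmax to each user's top $k$ creators and mixes in a share $\kappa>0$ of uniform traffic. Then $\kappa/n\le p_{ij}\le e^{2\beta}/k$, so the rule is $(\kappa,N)$-diffuse once $k\ge e^{2\beta}N\ln m$. Candidate lists of logarithmic length are thus enough for Theorem~\ref{thm:main}. The theorem also covers softmax applied to any bounded scores, including scores with a history-dependent diversity bonus. Uniform traffic causes polarization under independent sampling \cite{lin}. In our sampler it is the traffic that fills the orders.

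\paragraph{(3) Constraints on Platforms}
Several proposals for fairness or against polarization constrain recommendation probabilities or expected exposure \cite{singh,borgs}. The targets in Theorem~\ref{thm:main} need not be desirable. On a large platform with frustrated creators, any such constraint that admits a diffuse rule leaves the platform free to choose its future content. A constraint on realized audiences is more effective.

\begin{proposition}\label{prop:burst}
Let $h\equiv1$ and fix a history up to time $t$, with $A_i=\sum_jp_{ij}^t>0$ for all $i$. Let $w_i$ be the component of $A_i^{-1}\sum_jp_{ij}^t\tilde u_{ij}^t$ orthogonal to $v_i^t$. Suppose that a faithful sampler guarantees $|J_i^t|\le\Gamma A_i$ for all $i$, and guarantees $\Theta_{[n]}\le\delta$ at times $t$ and $t+1$. Then
\[
\Gamma\ge\frac{\eta_c}{4\delta}\cdot\frac1n\sum_i\|w_i\| .
\]
\end{proposition}

Here $w_i$ is the pull of the audience that the rule prescribes. Holding creators against a pull of constant size thus requires occasional audiences of order at least $1/\delta$ times their expectation.

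\section{Conclusion}

Under dual influence, recommendation probabilities do not determine the long-run diversity of a system. Probabilities that polarize when sampled independently can, when sampled jointly, lead a frustrated population of creators to any configuration and hold it there. In particular, varied recommendations are compatible with a permanently varied catalog.

Our results have limits. The sampler knows the feature vectors and makes exposure uneven within each round. It controls the average creator and does not protect each one. Corollary~\ref{cor:dichotomy} concerns users and creators sampled from one density, and we have not classified all other initial states. It also remains open whether recovery, like preservation, is possible with populations polynomial in the dimension.

\appendix

\section{Useful Lemmas}\label{app:useful}

\begin{claim}\label{claim:lip}
If $x$ is a unit vector and $\ip ax,\ip{a'}x\ge1$, then $\angle(a,a')\le\|a-a'\|$.
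\end{claim}

\begin{proof}
Every point of the segment from $a$ to $a'$ has norm at least $1$. The derivative of $\nrm$ has norm at most $1$ at such points, so the image of the segment has length at most $\|a-a'\|$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $x,y$ be unit vectors with $\theta=\angle(x,y)\le\pi/2$. Let $s\in(0,1]$, $\ip wx\ge0$ and $\|w-y\|\le\xi$. Then
\[
\angle(\nrm(x+sw),y)-\pi\xi\le(1-s/\pi)(\theta-\pi\xi).
\]
\end{lemma}

\begin{proof}
The point $\nrm(x+sy)$ lies on the short arc from $x$ to $y$. Its angle $\varphi$ from $x$ satisfies $\varphi\ge\sin\varphi=s\sin\theta/\|x+sy\|\ge s\theta/\pi$. By Claim~\ref{claim:lip} it is within angle $s\xi$ of $\nrm(x+sw)$. Thus $\angle(\nrm(x+sw),y)\le(1-s/\pi)\theta+s\xi$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix a creator $i$ at position $v$, at angle $\theta$ from its target. Let $\mathcal W$ be the set of orthogonal projections of $\sum_j\omega_{ij}\tilde u_{ij}$ onto $v^\perp$, over all orders of spread $b$. It is compact and convex. For a unit vector $e\perp v$, the uniform distribution on the users with $\ip{\tilde u_{ij}}e\ge b$ is such an order. So $\max_{w\in\mathcal W}\ip we\ge b$ for every $e$. By separation, $\mathcal W$ contains the ball of radius $b$ about the origin of $v^\perp$.

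Let $e$ be the initial direction of a shortest arc from $v$ to the target (any direction if $\theta=0$). Choose an order whose projection is $w=(b\theta/\pi)e$. If the creator is obedient, then $\bar u_i=av+w'$ with $a\in[0,1]$, $w'\perp v$ and $\|w'-w\|\le\eps$. With effective rate $\eta\in[\eta_*,1]$, its new position is $\nrm(v+sw')$, where $s=\eta/(1+\eta a)\in[\eta_*/2,1]$.

The point $\nrm(v+sw)$ is obtained by moving toward the target through the angle $\arctan(sb\theta/\pi)$, which lies in $[sb\theta/4,\theta]$. By Claim~\ref{claim:lip}, the new angle to the target is at most $(1-\lambda)\theta+\eps$. The creators that are not obedient contribute at most $\pi\eps$ to $\Theta_I^{t+1}$. Summing over $I$ finishes the proof, since $1+\pi<5$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:trapped} and Corollary~\ref{cor:dichotomy}}\label{app:trapped}

We use the following consensus theorem \cite{moreau,lorenz,blondel}. Let $x^{t+1}=A^tx^t$, where the matrices $A^t$ are row-stochastic, have positive diagonals, satisfy $A^t_{kl}>0\Leftrightarrow A^t_{lk}>0$, and have all positive entries bounded below by one positive constant. If the pairs with $A_{kl}^t>0$ infinitely often form a connected graph, then all coordinates of $x^t$ converge to a common limit.

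\begin{proof}[Proof of Proposition~\ref{prop:trapped}]
Multiply each trajectory by its sign from the definition of a trapped state. Let $a_0>0$ be the least inner product among the signed initial vectors. A unit vector in the cone they generate has coefficients summing to at least $1$. Hence any two unit vectors in this cone have inner product at least $a_0$.

By induction on time, every update replaces a signed vector by the normalization of itself plus positive multiples of its signed partners, so all signed vectors stay in the cone. For a user the multiple lies in $[\eta_uL_fa_0,1]$. For a creator it is $\eta_ch(n|J_i|/m)/|J_i|$, which takes finitely many positive values.

Fix one signed initial vector $c$, and represent each signed vector $x$ by $x/\ip xc$. Since $\ip xc\in[a_0,1]$, each update is now a convex combination with positive weights bounded below. Its off-diagonal weights are positive exactly for the matched user-creator pairs, in both directions. Each pair is matched in each round with conditional probability at least $p_0$, so almost surely each is matched infinitely often. The consensus theorem shows that the signed vectors have a common limit.
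\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Since $\nu$ has a density, its support does not lie in a union of two proper subspaces. So the support spans $\R^d$, and the graph of its non-orthogonal pairs is connected.

Suppose that $x,y,z$ is a triple with negative product. In the graph defining frustration, every point is connected to $x$ or to $-x$. Change the signs of $y$ and $z$ so that $\ip xy>0$ and $\ip yz>0$. The product is unchanged, so $x,y,z,-x$ is a path. Thus $\nu$ is frustrated. Since $W_1(\nu^0,\nu)\to0$ in probability, for every fixed $N$ the instance is $N$-admissible with probability tending to one. Theorem~\ref{thm:main} applies.

Suppose that there is no such triple. Almost surely all initial vectors lie in the support and no two are orthogonal. Choose signs so that each has positive inner product with the first. The triple condition then makes all inner products positive, and Proposition~\ref{prop:trapped} applies.
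\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\emph{Step (1): Set aside traffic for the orders.}
Let $A=\kappa bm/(2n)$. Put $c_{ij}=A\omega_{ij}$ if creator $i$ has an order, and $c_{ij}=0$ if it rests. Then $c_{ij}\le\kappa/(2n)\le p_{ij}/2$, so $c_j=\sum_ic_{ij}\le1/2$. The remaining probabilities
\[
p'_{ij}=\frac{p_{ij}-c_{ij}}{1-c_j}
\]
sum to $1$ over $i$ and lie in $[0,2/(N\ln m)]$.

\medskip\noindent\emph{Step (2): Divide the creators into representative groups.}
Let $K=\lceil8/\eps\rceil$, and put each creator independently in a uniformly random one of the groups $G_1,\dots,G_K$. If $\sum_iy_i^2\le2/(N\ln m)$, Hoeffding's inequality gives
\[
\Pr\Big[\Big|K\sum_{i\in G_k}y_i-\sum_iy_i\Big|>\frac\eps8\Big]\le2m^{-\eps^2N/(64K^2)}.
\]
Apply this for all $k$ to $y_i=1/n$, to $y_i=p'_{ij}$ for each $j$, and to $y_i=p'_{ij}\phi_{ij}$ for each $j$ and each test. There are at most $Km(D+2)$ events, and for large $C$ their probabilities sum to less than $1$. Fix a partition for which none occurs.

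Write $M_{kj}=\sum_{i\in G_k}p'_{ij}$, and let $p^{k}_{ij}=p'_{ij}\mathbf 1[i\in G_k]/M_{kj}$ be the distribution conditioned on group $k$. Then
\begin{equation}\label{eq:groups}
|G_k|\le\frac{2n}K,\qquad
|KM_{kj}-1|\le\frac\eps8,\qquad
\Big|\sum_i(p^k_{ij}-p'_{ij})\phi_{ij}\Big|\le\frac\eps4 .
\end{equation}
For the last bound, note that $\sum_ip^k_{ij}\phi_{ij}\in[-1,1]$, so multiplying it by $KM_{kj}$ changes it by at most $\eps/8$.

\medskip\noindent\emph{Step (3): Send the remaining traffic to two groups.}
Draw $k,l$ independently and uniformly from $[K]$, once for all users. Define
\[
\pi_j(k,l)=\frac12+\frac K2(M_{kj}-M_{lj})\in[0,1],\qquad
q_{ij}=c_{ij}+(1-c_j)\big(\pi_j(k,l)\,p^k_{ij}+\pi_j(l,k)\,p^l_{ij}\big).
\]
Since $\pi_j(k,l)+\pi_j(l,k)=1$, each column of $q$ is a probability vector. Since $\sum_lM_{lj}=1$, the average of $\pi_j(k,l)$ over $l$ is $KM_{kj}/2$. Therefore
\[
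\E q_{ij}=c_{ij}+(1-c_j)\sum_kM_{kj}\,p^k_{ij}=p_{ij}.
\]
In every outcome, $q_{ij}=c_{ij}$ for $i\notin G_k\cup G_l$, and $|G_k\cup G_l|\le\eps n/2$. By \eqref{eq:groups}, we also have $|\sum_i(q_{ij}-p_{ij})\phi_{ij}|\le\eps/4$ for each user and each test.

\medskip\noindent\emph{Step (4): Round.}
Consider the polytope of nonnegative matrices $q'$ with column sums $1$ that agree with $q$ on the following $F=n(d+1)+D$ linear functions: the sums $\sum_jq'_{ij}$ and the coordinates of $\sum_jq'_{ij}\tilde u_{ij}$ for each $i$, and $\sum_{i,j}q'_{ij}\phi_{ij}$ for each test. It contains $q$, so we can draw a random vertex $q'$ with mean $q$.

A vertex has at most $m+F$ positive entries, and at least one in each column. So at most $F$ columns have more than one. Draw $i_j$ from column $j$ of $q'$, and put $x_{ij}=\mathbf 1[i_j=i]$. Then $\E x_{ij}=p_{ij}$, and in every outcome
\[
\sum_i\Delta_i\le2F,\qquad\text{where }\Delta_i=\sum_j|x_{ij}-q'_{ij}|.
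\]
For large $C$ we have $2F/m\le\eps/2$ and $8F/(\eps A)\le\eps n/2$. The first inequality, with Step (3), proves (b). The second shows that at most $\eps n/2$ creators have $\Delta_i>\eps A/4$.

Consider any creator outside $G_k\cup G_l$ with $\Delta_i\le\eps A/4$. If it rests, then its row of $q'$ has sum zero, so $J_i=\emptyset$. If it has an order, put $a_i=\sum_j\omega_{ij}\tilde u_{ij}$. Then
\[
\big||J_i|-A\big|\le\eps A/4,\qquad
\Big\|\sum_{j\in J_i}\tilde u_{ij}-Aa_i\Big\|\le\eps A/4 .
\]
Hence $n|J_i|/m\in[3\kappa b/8,5\kappa b/8]$ and $\|\bar u_i-a_i\|\le(\eps A/2)/(3A/4)\le\eps$. The creator is obedient in both cases, which proves (a). \qed

\section{Proofs of Lemmas~\ref{lem:follow} and~\ref{lem:spread}}\label{app:spread}

\subsection{Users Follow Creators}

\begin{proof}[Proof of Lemma~\ref{lem:follow}]
Since $Z$ spans $\R^d$, there is $\theta_0<\pi/2$ such that the sets $B(z,\theta_0)$, $z\in Z$, cover the sphere. By increasing $\theta_0$ within $(0,\pi/2)$ and decreasing $r$, we may assume that
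\begin{equation}\label{eq:handover}
B(z,r)\subseteq B(z',\theta_0)\qquad\text{whenever }z,z'\in Z\text{ and }\ip z{z'}\ne0 .
\end{equation}
In particular $r\le\theta_0$. Choose $\rho>0$ with $\pi\rho\le r/2$ and $\theta_0+\rho<\pi/2$. Put
\[
s_0=\eta_uL_f\cos(\theta_0+\rho),\qquad
\theta_k=\pi\rho+(1-s_0/\pi)^k(\theta_0-\pi\rho).
\]
Choose $L_0\ge1$ with $\theta_{L_0}\le r$. Let $L=|Z|L_0$ and $\mathcal B=\{B(z,\theta_k):z\in Z,\ 0\le k\le L_0\}$.

Suppose that $u\in B(z,\theta_k)$ and $v\in B(z,\rho)$. Let $\hat u=\pm u$ and $\hat v=\pm v$ be the representatives near $z$. Their inner product is at least $\cos(\theta_0+\rho)>0$, so $\Psi(u,v)=\pm\nrm(\hat u+s\hat v)$ with $s\in[s_0,1]$. Lemma~\ref{lem:step} with $\xi=\rho$ gives $\Psi(u,v)\in B(z,\theta_{k+1})$.

At a time $t'$ when $Z$ is stocked, the rule gives each user probability at least $\kappa\alpha$ of a creator in $B(z,\rho)$. Lemma~\ref{lem:round}(b) therefore yields
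\begin{equation}\label{eq:flow}
\mu^{t'+1}(B(z,\theta_{k+1}))\ge\kappa\alpha\,\mu^{t'}(B(z,\theta_k))-\eps
\qquad(z\in Z,\ 0\le k<L_0).
\end{equation}

Some $z'\in Z$ has $\mu^{t-L}(B(z',\theta_0))\ge1/|Z|$. Given $z\in Z$, choose a sequence of exactly $|Z|$ points of $Z$ from $z'$ to $z$, with repetitions allowed and consecutive points non-orthogonal. Apply \eqref{eq:flow} $L_0$ times at each point, and pass to the next point by \eqref{eq:handover}. This gives $\mu^t(B(z,r))\ge(\kappa\alpha)^L/|Z|-L\eps\ge b$.
\end{proof}

\subsection{Midpoints Fill the Sphere}

Call a pair $x,y$ \emph{acute} if $\ip xy>0$. Its \emph{midpoint} is $\nrm(x+y)$. The next proof is a spherical form of the classical Tietze--Nakajima argument from local to global convexity.

\begin{lemma}\label{lem:dense}
Let $\nu$ be frustrated, and let $Y$ be the smallest set that contains $X=\supp\nu\cup(-\supp\nu)$ and the midpoint of each of its own acute pairs. Then $Y$ is dense in $\Sph$.
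\end{lemma}

\begin{proof}
The closure $\bar Y$ is compact and symmetric under $x\mapsto-x$. By continuity it contains the midpoint of each of its acute pairs. Being closed, it contains the whole short arc of each such pair.

Every point of $\bar Y$ forms an acute pair with a point of $Y$, and every point of $Y$ is joined to $X$ by a finite chain of acute pairs in $Y$. By frustration, any two points $x,y\in\bar Y$ are thus joined by a path of finite length in $\bar Y$. By compactness there is a shortest such path. Any piece of it of length less than $\pi/2$ has acute endpoints, so it must be the short arc between them. Hence the path runs along a great circle.

Let $y\ne\pm x$. Either the path is the short arc from $x$ to $y$, or it has length greater than $\pi$. In the second case the path and its negative cover the great circle. In both cases the short arc lies in $\bar Y$. The cone $\{ax:a\ge0,\ x\in\bar Y\}$ is therefore convex. It is also symmetric, so it is a linear subspace. It contains $X$, so it is $\R^d$.
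\end{proof}

\subsection{Inductive Step: Proof of Lemma~\ref{lem:spread}}

\begin{lemma}\label{lem:induct}
Let $Z$ be linked and attainable, let $x,y\in Z\cup(-Z)$ be an acute pair, and let $z=\nrm(x+y)$. Then $Z\cup\{z\}$ is linked and attainable.
\end{lemma}

\begin{proof}
The set is linked because $\ip zx>0$. Let $\rho'>0$ be the required radius, and let $\gamma=\angle(x,y)<\pi/2$. Choose $r>0$ with $7r\le\rho'$ and $\gamma+8r<\pi/2$. Take $\rho\le r$, $L$ and $\mathcal B$ from Lemma~\ref{lem:follow} for $Z$ and $r$. By attainability there are $\alpha,T_0,N_0$ for which we can make $Z$ $(\rho,4\alpha)$-stocked at time $T_0$.

Put $b=(\kappa\alpha)^L/(2|Z|)$. This fixes $\eta_*$. Choose an integer $L'$ with
\[
\frac\pi2\Big(1-\frac{\eta_*}{2\pi}\Big)^{L'}\le(7-2\pi)r,
\qquad\text{and then put}\qquad
\eps=\min\Big\{\frac bL,\ \frac r3,\ \frac\alpha{2(L+L')}\Big\}.
\]
Finally choose $N\ge\max\{N_0,1/\alpha\}$ large enough for Lemma~\ref{lem:round}, and consider an $N$-admissible instance.

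At time $T_0$ select a set $I$ of $\lceil\alpha n\rceil\le2\alpha n$ creators in $B(x,\rho)$. Run $L+L'$ further $\eps$-rounds with the tests \eqref{eq:tests}. In the first $L$ everyone rests. In each of the last $L'$, the creators outside $I$ rest, and each creator in $I$ receives the same order: the equal mixture of the uniform distributions on the users in $B(x,r)$ and on the users in $B(y,r)$.

At most $\alpha n/2$ creators fail to be obedient in some one of these rounds. So $Z$ remains $(\rho,\alpha)$-stocked throughout, by creators outside $I$ that have not moved. By Lemma~\ref{lem:follow}, both $B(x,r)$ and $B(y,r)$ contain at least $bm$ users at the start of each of the last $L'$ rounds. Thus, round by round, the order is defined and has spread $b$.

Follow a creator $i\in I$ that is always obedient. Replacing $x,y,z$ by their negatives if necessary, assume that it starts within angle $\rho$ of $x$. Its angle $\theta$ to $z$ is initially at most $\gamma/2+r$. Suppose that $\theta\le\gamma/2+7r$ at the start of one of the last $L'$ rounds. The creator is then within $\gamma+7r$ of both $x$ and $y$. Since $\gamma+8r<\pi/2$, the signed vector $\tilde u_{ij}$ of a user in $B(x,r)$ is within $r$ of $x$, and likewise for $y$. Obedience gives
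\[
\|\bar u_i-\cos(\gamma/2)z\|=\|\bar u_i-(x+y)/2\|\le r+\eps .
\]
Thus $w=\bar u_i/\cos(\gamma/2)$ satisfies $\|w-z\|\le\sqrt2(r+\eps)\le2r$, and the new position is $\nrm(v_i+sw)$ with $s\in[\eta_*/2,1]$.

By Lemma~\ref{lem:step}, the positive part of $\theta-2\pi r$ is multiplied by at most $1-\eta_*/(2\pi)$. In particular the bound $\theta\le\gamma/2+7r$ persists, and after $L'$ rounds we have $\theta\le7r\le\rho'$. At least $\alpha n/2$ creators of $I$ are always obedient. So $Z\cup\{z\}$ is $(\rho',\alpha/2)$-stocked at time $T_0+L+L'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
By Lemma~\ref{lem:dense} there is a finite set $Z'\subset Y$ such that the sets $B(z,\pi/16)$, $z\in Z'$, cover the sphere. It is obtained from a finite set $Z_0\subset X$ by finitely many midpoint operations. Enlarge $Z_0$ by a basis of $\R^d$ contained in $X$, and by finite chains of acute pairs connecting all the chosen points. Then $Z_0$ is linked.

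For the base case, let $z\in Z_0$ and $\rho>0$. The function
\[
v\mapsto\max\big\{0,\ \rho-\min\{\angle(v,z),\angle(v,-z)\}\big\}
\]
is $1$-Lipschitz, is at most $\rho\,\mathbf 1_{B(z,\rho)}$, and has a positive $\nu$-integral $a_z$. So $\nu^0(B(z,\rho))\ge a_z/(2\rho)$ when $W_1(\nu^0,\nu)\le a_z/2$. Hence $Z_0$ is attainable with $T_0=0$. Adding the midpoints one at a time by Lemma~\ref{lem:induct} gives a linked attainable set containing $Z'$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:designs}}\label{app:designs}

\subsection{Proof of Proposition~\ref{prop:restore}}

Let $\delta'>0$. For large $n$ there are targets whose empirical distribution is within $\delta'$ of $\sigma$ in $W_1$. Theorem~\ref{thm:main}, with accuracy $\delta'$, gives $W_1(\nu^t,\sigma)\le2\delta'$ for $t\ge T$. The quantities $\mathrm{TP}$ and $(1-1/n)\mathrm{CD}$ are integrals of Lipschitz functions against $\nu^t\otimes\nu^t$. Also,
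\[
\bar v_j=\frac{\int e^{\beta\ip{u_j}v}\,v\,d\nu^t(v)}{\int e^{\beta\ip{u_j}v}\,d\nu^t(v)}=\varrho u_j+O_\beta(\delta')
\]
uniformly in $u_j$, since the integrands are Lipschitz and the denominator is at least $e^{-\beta}$. Take $\delta'$ small and $N$ large. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

We replace the covering argument by moments of degree two and four. All implied constants in this proof are absolute. For unit vectors $a,e$ let $\varphi_{ae}(u)=\ip ua\ip ue$. Write $\mu(\varphi)=\int\varphi\,d\mu$, and let
\[
Q\varphi(u)=\frac{\int e^{\beta\ip uv}\varphi(\Psi(u,v))\,d\sigma(v)}{\int e^{\beta\ip uv}\,d\sigma(v)}
\]
be the transition operator of a user who faces uniformly distributed creators.

\medskip\noindent\emph{Step (1): One update spreads a user out.}
We claim that, for an absolute constant $c_0\in(0,1/2]$,
\begin{equation}\label{eq:fourth}
Q(\varphi_{ae}^2)(u)\ge\chi:=c_0e^{-2\beta}(\eta_u/d)^4\qquad\text{for all unit }u,a,e.
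\end{equation}
Write a uniform $v$ as $G/\|G\|$ with $G$ standard Gaussian. Then
\[
|\ip{\Psi(u,v)}a|\ge\frac{|G^\top HG|}{2\|G\|^2},\qquad
H=\ip ua\,\mathrm{Id}+\frac{\eta_u}2(ua^\top+au^\top).
\]
Two eigenvalues of $H$ differ by $\eta_u$, so $\operatorname{Var}(G^\top HG)=2\|H\|_F^2\ge\eta_u^2$. The Carbery--Wright inequality \cite{carbery} states that a nonzero polynomial $F$ of degree at most two satisfies $\Pr[|F(G)|\le s(\E F(G)^2)^{1/2}]=O(\sqrt s)$ for all $s>0$. So there is an absolute $c_1>0$ such that $|G^\top HG|\ge c_1\eta_u$ with probability at least $7/8$.

The same holds with $e$ in place of $a$, and $\|G\|^2\le8d$ with probability at least $7/8$. With probability at least $5/8$, both factors of $\varphi_{ae}(\Psi(u,v))$ therefore have absolute value at least $c_1\eta_u/(16d)$. The density of $v$ in the definition of $Q$ is at least $e^{-2\beta}$, and \eqref{eq:fourth} follows.

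\medskip\noindent\emph{Step (2): Second moments contract.}
Let $s$ be the expectation of $\sin^2\angle(u,\Psi(u,v))$ under that density. It does not depend on $u$. Since $\sin\angle(u,\Psi(u,v))\le|\ip uv|\sqrt{1-\ip uv^2}\le1/2$, we have $s\le1/4$. Taking $a=u$ and $e\perp u$ in \eqref{eq:fourth} shows that $s\ge\chi$. By invariance under orthogonal maps fixing $u$, the expectation of $\Psi\Psi^\top$ is $(1-s)uu^\top+\frac s{d-1}(\mathrm{Id}-uu^\top)$. Hence
\begin{equation}\label{eq:second}
Q\varphi_{ae}-\frac{\ip ae}d=\vartheta\Big(\varphi_{ae}-\frac{\ip ae}d\Big),
\qquad\vartheta=1-\frac{sd}{d-1}\in[0,1-\chi].
\end{equation}

\medskip\noindent\emph{Step (3): The initial state.}
Put $\xi=\delta\chi^2/8$ and $\tau=\xi e^{-3\beta}/C_1$, where $C_1\ge1$ is a large absolute constant. Consider the functions $\psi(v)=e^{\beta\ip uv}F(v)$, where
\[
F(v)\in\big\{1,\ \ip va,\ \varphi_{ae}(\Psi(u,v)),\ \varphi_{ae}^2(\Psi(u,v))\big\}
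\]
and $u,a,e$ are unit vectors. They are bounded by $e^\beta$ and are $O(e^{2\beta})$-Lipschitz jointly in $(u,a,e,v)$, because $\|u+\eta_u\ip uv v\|\ge1$.

Apply Hoeffding's inequality on a net of parameters $(u,a,e)$ of size $(O(e^{2\beta}/\tau))^{3d}$, and argue in the same way for the users. If $C$ is large, then with probability at least $1-e^{-\sqrt n}$ we have, for all parameters,
\begin{equation}\label{eq:initial}
|\nu^0(\psi)-\sigma(\psi)|\le\tau,\qquad
|\mu^0(\varphi)-\sigma(\varphi)|\le\xi\quad\text{for }\varphi\in\{\varphi_{ae},\varphi_{ae}^2\}.
\end{equation}

Fix such an initial state and take the targets $v_i^*=v_i^0$. Whenever $\Theta^t_{[n]}\le\tau$, we have $|\nu^t(\psi)-\sigma(\psi)|=O(e^{2\beta}\tau)$. The normalizing integrals are at least $e^{-\beta}$ and $|F|\le1$. So for large $C_1$, at such times, for every user $u=u_j^t$ and each $F$ above,
\begin{equation}\label{eq:ideal}
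\bigg|\sum_ip_{ij}^tF(v_i^t)-\frac{\int e^{\beta\ip uv}F(v)\,d\sigma(v)}{\int e^{\beta\ip uv}\,d\sigma(v)}\bigg|\le\frac\xi2 .
\end{equation}

\medskip\noindent\emph{Step (4): An invariant.}
We maintain, for all unit $a,e$,
\begin{equation}\label{eq:invariant}
\Theta_{[n]}^t\le\tau,\qquad
\Big|\mu^t(\varphi_{ae})-\frac{\ip ae}d\Big|\le\frac\xi\chi,\qquad
\mu^t(\varphi_{ae}^2)\ge\chi-\xi .
\end{equation}
This holds at $t=0$ by \eqref{eq:initial}, since $\sigma(\varphi_{ae})=\ip ae/d$ and $\sigma(\varphi_{ae}^2)\ge1/(d(d+2))\ge\chi$.

Assume it at time $t$. For orthonormal $a,e$, the positive part of $\varphi_{ae}$ has mean
\[
\tfrac12\big(\mu^t(|\varphi_{ae}|)+\mu^t(\varphi_{ae})\big)\ge\tfrac12(\chi-\xi-\xi/\chi)\ge\chi/4 .
\]
So a fraction at least $b=\chi/8$ of the users have $\varphi_{ae}(u_j)\ge b$, and hence $\sign(\ip{u_j}a)\ip{u_j}e\ge b$. The users surround with margin $b$.

Let $\kappa=e^{-2\beta}$, $\lambda=\eta_cb/8$ and $\eps=\min\{\lambda\tau/5,\ \xi/(2d^2)\}$. Run an $\eps$-round with the orders of Lemma~\ref{lem:contract}. As tests take the monomials of degrees two and four in the coordinates of $\Psi(u_j,v_i)$, of which there are $D\le d^2+d^4$. The rule is $(\kappa,Ne^{-2\beta})$-diffuse, and $D,1/\kappa,1/b,1/\eps$ are bounded by fixed powers of $2de^\beta/(\eta_u\eta_c\delta)$. So Lemma~\ref{lem:round} applies when $C$ is large.

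Lemma~\ref{lem:contract} gives $\Theta_{[n]}^{t+1}\le\tau$. The absolute values of the coefficients of $\varphi_{ae}$, and those of $\varphi_{ae}^2$, sum to at most $d^2$. Lemma~\ref{lem:round}(b) and \eqref{eq:ideal} thus give
\[
|\mu^{t+1}(\varphi)-\mu^t(Q\varphi)|\le d^2\eps+\xi/2\le\xi
\qquad\text{for }\varphi\in\{\varphi_{ae},\varphi_{ae}^2\}.
\]
The second part of \eqref{eq:invariant} at time $t+1$ follows from \eqref{eq:second}, since $(1-\chi)\xi/\chi+\xi=\xi/\chi$. The third follows from \eqref{eq:fourth}.

\medskip\noindent\emph{Step (5): The measures.}
The two displayed conclusions of the theorem follow from \eqref{eq:invariant}. Both $\mathrm{CD}$ and $\mathrm{TP}$ differ from their initial values by at most $2\Theta^t_{[n]}\le2\tau\le\delta$. By \eqref{eq:ideal} with $F(v)=\ip va$, we have $\|\bar v_j-\varrho u_j\|\le\xi/2$ at all times. So $\mathrm{RR}$ stays within $\xi/2$ of $\varrho$, and $\mathrm{RD}$ stays within $\xi$ of $1-\varrho^2$. Each differs from its initial value by at most $2\xi\le\delta$. \qed

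\subsection{Proof of Proposition~\ref{prop:burst}}

Let $\bar u_i^\perp$ be the component of $\bar u_i^t$ orthogonal to $v_i^t$, and let it be zero if $J_i^t$ is empty. Faithfulness gives $A_iw_i=\E[\,|J_i^t|\,\bar u_i^\perp]$, so $\|w_i\|\le\Gamma\,\E\|\bar u_i^\perp\|$. If the audience is nonempty, then
\[
\angle(v_i^{t+1},v_i^t)\ge\sin\angle(v_i^{t+1},v_i^t)
=\frac{\eta_c\|\bar u_i^\perp\|}{\|v_i^t+\eta_c\bar u_i^t\|}\ge\frac{\eta_c}2\|\bar u_i^\perp\|.
\]
Hence $\E\angle(v_i^{t+1},v_i^t)\ge\eta_c\|w_i\|/(2\Gamma)$. By the triangle inequality, the average of these angles over $i$ is at most $2\delta$, and the bound follows. \qed

\end{document}
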